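# TREE-SEARCH ALGORITHMS WITH WORST-CASE GUARANTEES FOR GEOMETRIC QUADRATIC ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical tree searches for assigning $n$ plants to $n$ locations have no worst-case guarantee substantially better than $n!$. We obtain better guarantees for plant layout with rectilinear distances in the plane, arbitrary flows, and arbitrary location costs. A deterministic tree search finds an optimum in polynomial space and time $(n!)^{2/3+o(1)}$. A tabular method takes time $(n!)^{1/2+o(1)}$. On a rectangular grid the exponents become $1/3$ and $1/4$. All four exponents are best possible for recursions built from addition and minimization.

For Euclidean distances, such a recursion can require $n!/2$ nodes. With nonnegative data, however, the same tree search comes within a factor $1+\varepsilon$ of the optimum in time $(1/\varepsilon)^{O(n)}$ and polynomial space, in every metric of bounded doubling dimension. No faster algorithm is claimed for unrestricted distances.

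## I. INTRODUCTION

In the Koopmans–Beckmann form of the quadratic assignment problem [17], one seeks a bijection $\ell$ from $n$ plants to $n$ locations which minimizes

$$Z(\ell)=\sum_i c_{i,\ell(i)}+\sum_{i<k} f_{ik}\,d(\ell(i),\ell(k)). \tag{1}$$

Here $c_{iu}$ is the cost of placing plant $i$ at location $u$, $f_{ik}=f_{ki}$ is the total flow between two plants, and $d$ is a symmetric distance. In layout work the distances are commonly rectilinear. The test problems of Nugent, Vollmann and Ruml [19], for example, use a rectangular grid.

Pierce and Crowston [21] organized and extended the exact tree searches for quadratic assignment, including those of Gilmore [7] and Lawler [18]. Their algorithms are *reliable*: on completion they have found an optimum. No bound on the search is proved beyond the size of the full enumeration tree. Present solvers use far stronger relaxations, as in [12], but are likewise assessed by experiment.

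The best worst-case bounds known to us come from two other approaches.

*Matrix multiplication.* Divide the plants into thirds and enumerate the corresponding divisions of the locations. Following Williams [23], each remaining problem asks for a lightest triangle in a graph. For polynomially bounded integer data this takes time $(n!)^{\omega/3+o(1)}$ and superexponential space, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le9/4$ [20] gives exponent $3/4$, and even $\omega=2$ would give only $2/3$. For unrestricted data, the new subcubic shortest-path algorithms [1, 5] give an exponent slightly below 1. The algorithms of [24] are subexponential in the number of constraints, of which (1) has order $n^2$.

*Recursion over subsets.* Locations on a line can be treated in time $2^{O(n)}$ [15], even in polynomial space [2, 9]. If the locations lie on $q$ horizontal rows, one can enumerate the row of every plant and then apply this method, for a total of $2^{O(n)}q^n$.

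We reduce $q^n$ to $q^{2n/3}$ in polynomial space, and to $q^{n/2}$ with tables. The following table gives the exponent $e$ in the time bound $(n!)^{e+o(1)}$.

| Rectilinear locations | Space | Earlier methods | This paper |
|---|---|---|---|
| Square grid | polynomial | 1/2 | **1/3** |
| Square grid | unrestricted | 1/2 | **1/4** |
| Any points in the plane | polynomial | 1 | **2/3** |
| Any points in the plane | unrestricted | 3/4, for small integer data | **1/2** |

Section II gives the tree search. Section III extends it to polyhedral norms and, approximately, to doubling metrics. Section IV gives the tabular method. Section V proves matching lower bounds for recursions using addition and minimization.

Time counts arithmetic operations and comparisons. For rational data, all numbers have polynomial length. Logarithms are to base 2.

## II. SPLITTING ALGORITHMS

A single-assignment search fixes one plant completely at each level. We instead fix partial information about all the plants, just enough to separate the remaining problem into two independent problems. Solving independent parts separately within a search is an old principle [6, 9]. Our task is to achieve independence with little information.

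A *split* of a set $J$ of locations consists of a partition $J=P\cup Q$ into two nonempty sides and a partition of each side into *classes*. We require numbers $\alpha(u,B)$ such that, for all classes $A\subseteq P$ and $B\subseteq Q$,

$$d(u,v)=\alpha(u,B)+\alpha(v,A)\qquad(u\in A,\ v\in B). \tag{2}$$

A *splitting tree* splits the set of all locations, then splits each side, and continues until the sets have bounded size.

The classes of the proper ancestors of a node $J$ have a common refinement on $J$. We call its members the *blocks* of $J$. The root has one block. For an internal node put

$$\beta(J)=\prod_{\text{blocks }A}\frac{|A|!}{\prod_{\text{classes }B}|A\cap B|!}.$$

**LEMMA 1.** Given a splitting tree, an optimum of (1) can be found in polynomial space and time $n^{O(1)}\max\prod_J\beta(J)$. The maximum is over root-to-leaf paths, and the product is over the internal nodes of the path.

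**PROOF.** A subproblem at $J$ consists of $|J|$ plants with their current location costs. Each plant is confined to a block, and exactly $|A|$ plants are confined to block $A$.

Enumerate the maps $\sigma$ from plants to classes which send exactly $|A\cap B|$ plants of block $A$ to class $B$. There are $\beta(J)$ such maps. They can be generated successively in polynomial space, and every admissible assignment induces exactly one of them.

For a fixed $\sigma$, replace the cost of plant $i$ at a permitted location $u\in\sigma(i)$ by

$$c'_{iu}=c_{iu}+\sum_{k\text{ sent to the other side}}f_{ik}\,\alpha(u,\sigma(k)). \tag{3}$$

By (2), these additions account exactly for the flows between $P$ and $Q$. The two sides are now independent subproblems. Solve them recursively, add their values, and retain the best result over $\sigma$. Solve leaves by enumeration.

The number of visits to a node is the product of $\beta$ over its proper ancestors. Apart from recursive calls, a visit to an internal node costs $n^{O(1)}\beta(J)$. There are fewer than $2n$ nodes, and depth-first execution uses polynomial space. ∎

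We need the two-color case of necklace splitting [8].

**LEMMA 2.** Let $U_1,U_2$ be disjoint subsets of a finite linearly ordered set. There is an interval $W$, possibly empty, such that $\bigl||W\cap U_s|-|U_s|/2\bigr|\le1/2$ for $s=1,2$.

**PROOF.** Ignore one element of each set of odd size, leaving sizes $2a$ and $2b$. Slide a window of $a+b$ consecutive remaining elements through their union. The first and last windows are complementary, and each move changes the number of elements of $U_1$ by at most one. Some window therefore contains exactly $a$ elements of $U_1$ and $b$ of $U_2$. Restoring the ignored elements gives the assertion. ∎

**THEOREM 1.** Fix $p\ge2$, and suppose

$$d(u,v)=\sum_{a=1}^p|x_a(u)-x_a(v)|.$$

Let $q$ be the number of distinct tuples $(x_2(u),\ldots,x_p(u))$. For arbitrary real flows and location costs, an optimum of (1) can be found deterministically in polynomial space and time

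$$2^{O(n)}\,q^{\,n(2^p-2)/(2^p-1)}.$$

In particular, rectilinear locations on $q$ rows of the plane can be treated in time $2^{O(n)}q^{2n/3}$.

**PROOF.** Call $(x_2(u),\ldots,x_p(u))$ the *label* of $u$. At each node, every location will be either *free* or *pinned*. We maintain the property that a block consists entirely of free locations, or entirely of pinned locations with a common label. At the root all locations are free.

Consider a node $J$ with $m\ge3$ locations and free set $U$. Order $J$ along each axis, breaking ties arbitrarily.

*The sides.* Apply Lemma 2 on the first axis to $U$ and $J\setminus U$. Let $P$ be the resulting interval $W_1$, and put $Q=J\setminus P$. Both sizes are within 1 of $m/2$, so neither side is empty.

*The free sets.* Begin with $U_P=U\cap P$ and $U_Q=U\cap Q$. For $a=2,\ldots,p$ in turn, apply Lemma 2 on axis $a$ to the current sets $U_P,U_Q$. With the resulting interval $W_a$, make the replacements

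$$U_P\leftarrow U_P\cap W_a,\qquad U_Q\leftarrow U_Q\setminus W_a.$$

The final sets are the free sets of the children. All other locations are pinned. Each final set has size within 1 of $2^{-p}|U|$. The number $\nu$ of newly pinned locations therefore satisfies

$$\nu\le(1-2^{1-p})|U|+2. \tag{4}$$

*The classes.* On axis $a$, a location lies in one of three zones: before $W_a$, in $W_a$, or after $W_a$. Put two locations in the same class when their zones agree on every axis and they are either both free or both pinned with the same label. This preserves the property of the blocks.

To check (2), take classes $A\subseteq P$ and $B\subseteq Q$, and consider one axis $a$. If their zones differ, a single number $\theta$ lies weakly between their coordinates. Then

$$|x_a(u)-x_a(v)|=|x_a(u)-\theta|+|x_a(v)-\theta|\qquad(u\in A,\ v\in B).$$

If their zones agree, then $a\ge2$. The classes cannot both be free, because the free locations of $P$ lie in $W_a$ and those of $Q$ lie outside it. Thus one class has a constant coordinate $\theta$ on this axis, and the same identity holds. Summing over the axes proves (2), with $\alpha\ge0$.

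*The count.* A plant's block and zones determine whether it is newly pinned. They also determine its class, except that a newly pinned plant needs a label. Hence

$$\beta(J)\le3^{pm}q^{\nu}.$$

At depth $t$ we have $m\le n2^{-t}+2$ and $|U|\le n2^{-pt}+2$. The depth is $O(\log n)$. Along any path, (4) now gives

$$\sum m\le2n+O(\log n),\qquad
\sum\nu\le\frac{1-2^{1-p}}{1-2^{-p}}\,n+O(\log n).$$

Since $q\le n$, the factor $q^{O(\log n)}$ is $2^{o(n)}$. The splitting tree is constructed in polynomial time, and Lemma 1 completes the proof. ∎

To illustrate, divide a square grid into quadrants. Decide the quadrant of every plant, but decide its row only if it goes to the upper left or lower right quadrant. This takes $2^{O(n)}q^{n/2}$ branches and makes the left and right halves independent. In each half, only $n/4$ plants still have undecided rows. Repeating the construction gives the exponent

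$$\tfrac12+\tfrac18+\tfrac1{32}+\cdots=\tfrac23.$$

A rectangular grid can be oriented so that $q\le\sqrt n$, and for arbitrary points $q\le n$. Since $n^n=n!\,2^{O(n)}$, we obtain the two polynomial-space entries of the table.

## III. EXTENSIONS OF THE SPLITTING ALGORITHM

The distance need not be a sum over axes.

**COROLLARY 1.** For every fixed polyhedral norm there is a $\gamma>0$ such that (1), with distances in that norm and arbitrary real flows and costs, can be solved deterministically in polynomial space and time $2^{O(n)}(n!)^{1-\gamma}$.

**PROOF.** Write $\|z\|=\max_{s\le h}a_s(z)$, with each $a_s$ linear. Use the construction of Theorem 1 with the functions $a_s-a_t$, $s<t$, as axes, repeating an axis if necessary so that their number $p$ is at least 2. Take the location itself as its label, so that $q=n$.

A pinned class is a single location, and (2) holds whenever one of the two classes is pinned. Now let $A\subseteq P$ and $B\subseteq Q$ be free classes. They lie in different zones on every axis. For each $s,t$, one of the functions $a_s(u-v)$ and $a_t(u-v)$ therefore dominates the other throughout $A\times B$.

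Some $a_s$ consequently dominates all the others there, and $d(u,v)=a_s(u)-a_s(v)$ on $A\times B$. This proves (2). The count is unchanged and gives $\gamma=1/(2^p-1)$. ∎

Euclidean distances seldom satisfy (2) exactly, but they admit economical approximate splits. A metric has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half its radius. Finite subsets of a normed space of fixed dimension have bounded doubling constant.

The next construction uses a ball separator of the kind used by Har-Peled and Mendel [10]. It also replaces well-separated sets by representatives, as in [3].

**THEOREM 2.** Fix $\lambda\ge2$. Suppose $d$ is a metric with doubling constant $\lambda$, and all flows and costs are nonnegative. For $0<\varepsilon\le1/2$, an assignment of cost at most $1+\varepsilon$ times the optimum can be found deterministically in polynomial space and time $(1/\varepsilon)^{O(n)}$. The implied constant depends only on $\lambda$.

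**PROOF.** We construct a splitting tree for a modified distance $\hat d$. Put $C=2\lambda^3$. Sets of at most $C$ locations are leaves, and within them $\hat d=d$.

*The sides.* Let $|J|=m>C$. Choose the least $R$ for which a closed ball of radius $R$, centered at some $o\in J$, contains at least $m/C$ locations of $J$. Then $R>0$.

The ball of radius $2R$ about $o$ is covered by $\lambda^3$ balls of radius $R/4$. Each meets $J$ in a set of diameter less than $R$, and hence in fewer than $m/C$ locations. Thus the ball of radius $2R$ contains fewer than $m/2$ locations of $J$.

Consider the $4m$ radii $\rho=R(1+s/(4m))$, $1\le s\le4m$. Discard any radius at distance less than $R/(8m)$ from a number $d(o,u)$, $u\in J$. At least $3m$ radii remain. For each of them put

$$t_u=|d(o,u)-\rho|,\qquad e_u=\min\{e\in\mathbb Z_{\ge0}:t_u\ge2^{-e}R\}.$$

Fix $u$ and $e$. The number of remaining radii with $t_u<2^{-e}R$ is zero if $2^{-e}\le1/(8m)$. Otherwise it is at most $8m2^{-e}+1\le16m2^{-e}$. Summing over $e$ shows that the sum of $e_u$ over the remaining radii is at most $32m$. We can therefore choose $\rho$ with

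$$\sum_{u\in J}e_u\le11m. \tag{5}$$

Put $P=\{u\in J:d(o,u)<\rho\}$ and $Q=J\setminus P$. Both sides have at most $(1-1/C)m$ locations. Moreover,

$$d(u,v)\ge t_u+t_v\qquad(u\in P,\ v\in Q). \tag{6}$$

*The classes.* The locations with $d(o,v)>4R/\varepsilon$, if any, form one class in $Q$. For such a $v$ and for $u\in P$, put $\hat d(u,v)=d(o,v)$. The error is at most $2R\le\varepsilon d(u,v)$.

Group the other locations by their side and their index $e_u$. In a group of index $e$, choose a maximal set of representatives at pairwise distances greater than $\varepsilon2^{-e}R$. Attach every member $u$ to a representative $\bar u$ within that distance. Locations with the same representative form a class.

For two such locations on opposite sides, put $\hat d(u,v)=d(\bar u,\bar v)$. By (6), the error is at most $\varepsilon(t_u+t_v)\le\varepsilon d(u,v)$.

In both cases $\hat d$ satisfies (2). Each pair of locations receives its modified distance exactly once, at the node separating it or at a leaf. Consequently,

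$$(1-\varepsilon)d\le\hat d\le(1+\varepsilon)d. \tag{7}$$

*The count.* Cover the ball of radius $4R/\varepsilon$ about $o$ by balls of radius $\varepsilon2^{-e}R/2$. Each contains at most one representative of index $e$ from each side. The number of classes of index $e$ is therefore at most

$$N_e=2\lambda^{\,e+4+2\log(1/\varepsilon)}.$$

Give each such class $B$ the weight $w_B=2^{-e-2}/N_e$, and give the distant class weight $1/2$. The weights sum to at most 1. The multinomial theorem and (5) give

$$\beta(J)\le\frac{m!}{\prod_B|B|!}\le\prod_B w_B^{-|B|}\le(1/\varepsilon)^{O(m)}.$$

The sizes along a path sum to at most $Cn$. Lemma 1, which does not require the triangle inequality, therefore finds an optimum for $\hat d$ within the stated bounds.

By (7) and nonnegativity, its true cost is at most $(1+\varepsilon)/(1-\varepsilon)$ times the true optimum. Run the construction with $\varepsilon/3$ in place of $\varepsilon$. ∎

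## IV. A SWEEP ALGORITHM

We return to exact rectilinear problems in the plane. With tables, row information can be discarded for some plants as it is acquired for others. The starting point of the sweep is chosen by the rotation argument of Dvoretzky and Motzkin [4].

**THEOREM 3.** For rectilinear locations on $q$ rows of the plane, and arbitrary real flows and costs, an optimum of (1) can be found deterministically in time and space $n^{O(1)}8^nq^{n/2}$.

**PROOF.** Write the coordinates as $x,y$, so that $y$ takes $q$ values. Call the first $\lfloor n/2\rfloor$ locations in the $y$-order *lower*, and the others *upper*. Let $\theta$ lie weakly between the ordinates of the two groups.

List the locations in the $x$-order as $u_1,\ldots,u_n$. Let $h(t)$ be the number of upper locations minus the number of lower locations among the first $t$. Choose $s\in\{0,\ldots,n\}$ maximizing $h(s)$. We fill the locations in the order

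$$u_{s+1},\ldots,u_n,u_1,\ldots,u_s.$$

Before the sweep wraps around, the excess of upper over lower locations filled is $h(t)-h(s)\le0$. Afterwards it is $h(n)-h(s)+h(t)\le1$. At every stage, therefore,

$$\#\{\text{lower locations unfilled}\}+\#\{\text{upper locations filled}\}\le n/2+1. \tag{8}$$

Enumerate the set $I_0$ of plants assigned to lower locations and the set $S$ assigned to $u_1,\ldots,u_s$. There are at most $4^n$ choices. Let $I_1$ be the complement of $I_0$.

The vertical cost between $I_0$ and $I_1$ is absorbed by putting

$$c'_{iu}=c_{iu}+|y(u)-\theta|\sum_{k\text{ in the other group}}f_{ik}.$$

The remaining vertical cost is $V_0+V_1$, where $V_a$ is the vertical cost within $I_a$. It depends only on the rows of those plants.

If $S_t$ is the set of plants at $u_1,\ldots,u_t$, the horizontal cost is $\sum_t H_t(S_t)$, where $H_n=0$ and

$$H_t(X)=\bigl(x(u_{t+1})-x(u_t)\bigr)\sum_{i\in X,\ k\notin X}f_{ik}\qquad(t<n).$$

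A state records the set $E$ of plants already placed, together with a row for each plant in

$$(I_0\setminus E)\cup(I_1\cap E).$$

The initial states have $E=\emptyset$. They range over all choices of rows for $I_0$ and have value $V_0$.

To fill $u_t$, choose $i\notin E$ subject to these conditions:

- $i\in I_0$ exactly when $u_t$ is lower;
- $i\in S$ exactly when $t\le s$;
- if $i\in I_0$, its recorded row is that of $u_t$.

Add $i$ to $E$. Erase its row if $i\in I_0$, and record its row if $i\in I_1$. Charge $c'_{i,u_t}+H_t(S_t)$, using

$$S_t=\begin{cases}S\cup E,&t>s,\\ S\cap E,&t\le s.\end{cases}$$

In a final state all rows of $I_1$ are recorded, and we add $V_1$.

Complete paths through the states correspond bijectively to assignments with the chosen $I_0$ and $S$. The charges along a path sum to (1). It therefore suffices to retain the cheapest path to each state. By (8), each stage has at most $2^nq^{n/2+1}$ states. Each state has at most $n$ transitions, and the bound follows. ∎

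## V. LOWER BOUNDS FOR ADDITION–MINIMIZATION RECURSIONS

Fix the locations. A *$(\min,+)$ circuit* is an acyclic computation whose internal nodes take the minimum or the sum of two earlier values. Each input node is a variable $c_{iu}$ or a nonnegative multiple of a variable $f_{ik}$. The circuit *solves* the problem if its output equals the optimum of (1) for all nonnegative $c,f$. Its size is its number of nodes. A *formula* is a circuit which is a tree, so that no result is reused.

The search of Theorem 1 unfolds into such a formula, since $\alpha\ge0$ in (3). The method of Theorem 3 is such a circuit. In each case the size is within a polynomial factor of the time bound.

**THEOREM 4.**

(a) For rectilinear distances on a grid of $q$ rows and $b\ge q$ columns, with $n=qb$ and any positive spacings, every solving circuit has size at least $\frac12(5e)^{-n}q^{n/2}$. Every solving formula has size at least $(5e)^{-n}q^{2n/3}$.

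(b) There are sets of $n$ points in the plane for which, with rectilinear distances, solving circuits have size at least $(n!)^{1/2-o(1)}$ and solving formulas have size at least $(n!)^{2/3-o(1)}$.

(c) For Euclidean distances on almost every set of $n\ge2$ points in the plane, every solving circuit has size at least $n!/2$.

The proof uses the parse-tree method of Jerrum and Snir [13]; see also [14]. The distinction between circuits and formulas parallels the treewidth and treedepth bounds of [16]. Part (c) follows the idea of Schnorr's bound [22].

### Products of partial assignments

Let $z_\ell$ be the coefficient vector of (1), regarded as a linear form in $c,f$. Its $c$-part is the permutation matrix of $\ell$. All the vectors $z_\ell$ have the same coordinate sum, say $\Omega$.

Unfold a solving circuit into a tree. A *parse tree* starts at the output and retains both children of each addition and one child of each minimum. Its vector is the sum of the coefficient vectors of its leaves. The circuit computes the minimum of the corresponding linear forms.

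Each of these forms is at least the optimum on the nonnegative orthant. By separation, its vector dominates a convex combination of the $z_\ell$. Its coordinate sum is thus at least $\Omega$. Call the parse tree *tight* when equality holds.

A tight vector equals that convex combination. Its $c$-part is integral and doubly stochastic, hence a permutation matrix. It follows that the vector is a single $z_\ell$. Conversely, every $z_\ell$ is the vector of a parse tree. Indeed, $\ell$ is optimal on a nonempty open set of inputs, so its form must coincide with one of the finitely many parse-tree forms.

Call a sum of nonempty sets of vectors

$$\mathcal A_1+\cdots+\mathcal A_r$$

a *product* if all its members are of the form $z_\ell$ and all summands have nonnegative integral $c$-parts.

Fixing the other summands shows that the $c$-parts in $\mathcal A_t$ are bijections between a fixed set of plants and a fixed set of locations. These sets partition the plants and the locations among the factors. Let $L_i$ be the set of locations which plant $i$ takes in its factor.

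If plants $i,k$ belong to different factors, then

$$d(u,v)+d(u',v')=d(u,v')+d(u',v)
\qquad(u,u'\in L_i,\ v,v'\in L_k). \tag{9}$$

To see this, choose vectors $a,a'$ placing $i$ at $u,u'$, and vectors $b,b'$ placing $k$ at $v,v'$. Fix the other factors and compare coefficients of $f_{ik}$ in

$$(a+b)+(a'+b')=(a+b')+(a'+b).$$

Let a node $g$ occur in a tight parse tree. Write $\mathcal A(g)$ for the vectors of least coordinate sum among parse trees rooted at $g$. A *context* of $g$ is a full parse tree with the subtree at one occurrence of $g$ removed. Write $\mathcal B(g)$ for the context vectors of least coordinate sum.

In a tight parse tree, every subtree and its context have least sum, since a replacement would otherwise give a sum below $\Omega$. Hence:

- $\mathcal A(g)+\mathcal B(g)$ is a product.
- If $g$ adds $g'$ and $g''$, then $\mathcal A(g)=\mathcal A(g')+\mathcal A(g'')$.
- If a tight parse tree selects $g'$ at a minimum node $g$, then $\mathcal A(g')\subseteq\mathcal A(g)$.

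### Territories

Call the horizontal and vertical lines through locations *rows* and *columns*. A *territory rule* assigns a set $T(L)$ of rows and columns to each set $L$ of locations. We require that singletons have empty territory, and that disjoint sets satisfying (9) have disjoint territories.

The territory of a factor is the union of the $T(L_i)$ over its plants. If it contains fractions $a$ of the rows and $a'$ of the columns, its *share* is $s=(a+a')/2$. The factors of a product have disjoint territories, so their shares sum to at most 1.

**LEMMA 3.** Fix a territory rule. A solving circuit of size $N$ yields at most $2N$ products which together contain every $z_\ell$, each with $\sum_t s_t^2\le1/2$. A solving formula of size $N$ yields at most $N$ such products, each with $\sum_t s_t^2\le1/3$.

**PROOF.** Write $s(g)$ for the share of $\mathcal A(g)$. Input nodes have share zero. Fix a tight parse tree for $z_\ell$.

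Consider first a circuit. If the output has share at most $1/2$, its single factor suffices. Otherwise descend in the parse tree to a node $g$ with $s(g)>1/2$ whose retained children have shares at most $1/2$.

Take as factors $\mathcal B(g)$ and the sets $\mathcal A$ of those children. They form a product containing $z_\ell$. The share of $\mathcal B(g)$ is at most $1-s(g)<1/2$. All shares are thus at most $1/2$, giving $\sum s_t^2\le1/2$. The product is determined by $g$ and, at a minimum node, the retained child. There are at most $2N$ possibilities.

For a formula, descend to a leaf, choosing a child of larger share at each addition. Let $h_1,\ldots,h_r$ be the other children at the successive additions. The sets $\mathcal A(h_t)$, together with the leaf vector, form a product containing $z_\ell$. Since the formula is a tree, the leaf determines this product.

Put $s_t=s(h_t)$ and $y_t=1-s_1-\cdots-s_t$, with $y_0=1$. The first $t$ factors also form a product with the set $\mathcal A$ of the child chosen at the $t$th addition. That child has share at least $s_t$, so $2s_t\le y_{t-1}$. Therefore

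$$y_{t-1}^2-y_t^2=2y_{t-1}s_t-s_t^2\ge3s_t^2.$$

Summation gives $\sum s_t^2\le1/3$. ∎

We also use a counting inequality. For any positive weights $w(u)$, the number of assignments in a product is at most

$$\prod_u w(u)\ \prod_i\sum_{u\in L_i}\frac1{w(u)}. \tag{10}$$

Indeed, every such assignment contributes a term equal to 1 when (10) is expanded.

Call a location *inner* if its row and column belong to the territory of the same factor. Below, $\mu=1/2$ for circuits and $\mu=1/3$ for formulas.

**PROOF OF THEOREM 4(a).** Let $T(L)$ contain every column strictly between two points of $L$ in the same row. Let it also contain every row strictly between two points of $L$ in the same column.

For real numbers $x,x',z,z'$, the expression

$$|x-z|+|x'-z'|-|x-z'|-|x'-z| \tag{11}$$

has absolute value twice the length of the overlap of the segments $xx'$ and $zz'$. If two territories share a column, the witnessing pairs give a nonzero horizontal expression (11) and a zero vertical one. This violates (9). Rows are treated in the same way, so $T$ is a territory rule.

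In a product from Lemma 3, the number of inner locations is

$$n\sum_t a_ta'_t\le n\sum_t s_t^2\le\mu n.$$

Give inner locations weight $n=qb$, and all others weight $b$. A point of $L_i$ which is not inner must be first or last among the points of $L_i$ in its row or in its column. There are at most $2q+2b\le4b$ such points. Hence $\sum_{u\in L_i}1/w(u)\le5$.

By (10), the product contains at most $5^nb^nq^{\mu n}$ assignments. Since $n!\ge(qb/e)^n$, at least $(5e)^{-n}q^{(1-\mu)n}$ products are needed. Lemma 3 gives both bounds. ∎

**PROOF OF THEOREM 4(b).** Take the locations $(t,n\pi(t))$, $1\le t\le n$, for a permutation $\pi$ to be chosen. Put $K=\lceil\log^2n\rceil$ and $\eta=(\log n)^{-1/3}$.

If $|L|<K+2$, put $T(L)=\emptyset$. Otherwise let $T(L)$ consist of the rows and columns meeting the interior of the bounding rectangle of $L$.

Horizontal overlaps in (11) are less than $n$, while vertical overlaps are multiples of $n$. Thus (9) forces both overlaps to vanish. Applying this to extreme points shows that $T$ is a territory rule.

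Call a set of rows, or of columns, *coarse* if it is a union of intervals with at least $K$ members each. The row and column sets of every territory are coarse, as are unions of such sets. There are at most $(n+1)^{4n/K}$ pairs $(X,Y)$ of coarse column and row sets.

For a uniformly random $\pi$, the number of locations in $X\times Y$ is hypergeometric. Hoeffding's inequality [11] bounds the probability that it exceeds

$$|X||Y|/n+\eta n \tag{12}$$

by $e^{-2\eta^2n}$. For large $n$, a union bound gives a $\pi$ for which (12) is an upper bound for every coarse pair. Fix this $\pi$.

Consider a product from Lemma 3. Merge the territories of share below $\sqrt\eta$ into groups of share at most $2\sqrt\eta$, all but at most one of which have share at least $\sqrt\eta$. At most $\eta^{-1/2}+1$ territories remain. Their squared shares sum to at most $\mu+2\sqrt\eta$. Applying (12) to each shows that the original product has at most $(\mu+o(1))n$ inner locations.

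Give inner locations weight $n$, and all others weight 1. If $|L_i|\ge K+2$, at most four of its points are not inner. In every case, therefore, $\sum_{u\in L_i}1/w(u)\le K+5$. By (10), a product contains at most

$$(K+5)^n\,n^{(\mu+o(1))n}=(n!)^{\mu+o(1)}$$

assignments. The result follows from Lemma 3. ∎

**PROOF OF THEOREM 4(c).** For four distinct points, the Euclidean equality in (9) is a nontrivial analytic condition. For almost every configuration it therefore fails for all ordered choices of four distinct locations. In any product, at most one factor can then contain two different partial assignments.

In a tight parse tree, descend to a node $g$ for which $\mathcal A(g)$ contains at least two partial assignments, while the set $\mathcal A$ of each retained child contains only one. Such a node exists because the output has $n!$ assignments and each input has one.

The context factor $\mathcal B(g)$ must contain only one partial assignment. The product of $\mathcal B(g)$ with the retained children thus contains a single full assignment. A circuit of size $N$ has at most $2N$ products of this kind, and together they contain all $n!$ assignments. ∎

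## VI. CONCLUDING REMARKS

For rectilinear layout, a reliable search can be confined to a fixed power of $n!$ smaller than one, whatever the flows and location costs. On a grid whose shorter side is $q$, the least sizes of $(\min,+)$ formulas and circuits are $q^{2n/3}$ and $q^{n/2}$, up to factors $2^{O(n)}$. The difference measures the value of storing intermediate results in this model.

The algorithms do not cover the general four-index costs which Pierce and Crowston also allow. The lower bounds do not cover algorithms which subtract, use matrix multiplication, or prune according to the numerical data. The factors $2^{O(n)}$ in our analysis are large, and we report no computational experience. Since each split produces ordinary assignment problems of the form (1) with restricted locations, existing bounding procedures can be applied at its nodes. Whether that combination helps at practical sizes remains to be tested.
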